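# A Short Proof of Submodularity for Edge Removal under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a seed set against edge uncertainty can be measured by the influence it loses when a few edges are removed. Under the Linear Threshold model, with independent uniform thresholds and incoming weights summing to at most 1, this loss is known to be monotone and submodular in the removed edges. The greedy algorithm with exact influence values therefore has approximation ratio $1-1/\mathrm{e}$. We give a short proof that starts from the definition of the model. Taking one node out of the graph shows, by induction, that the influence is a polynomial in the edge weights with nonnegative coefficients. Removing an edge sets one variable to zero, and submodularity follows at once. The proof needs no live-edge graphs, no paths, and no distribution of activation times.

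## 1. Introduction

Influence Maximization (IM for short), as formulated by Kempe et al. (2003), chooses seeds on a model of a social network. Some edges of the model may be absent from the real network. Yan (2020) therefore asks how much influence a given seed set can lose when at most $l$ edges are removed. The main theorem of that work (Theorem 3 there) states that the loss is submodular under the Linear Threshold (LT) model, which gives the greedy algorithm its $1-1/\mathrm{e}$ guarantee.

Results of this kind go back to Khalil et al. (2014), who treat the sum of the influences of the individual seeds. Sun et al. (2023, Lemma 1) treat the influence of a seed set, and allow nodes as well as edges to be removed. The proofs of Yan and of Sun et al. have two stages. They first replace the threshold process by a random live-edge graph, and then use the uniqueness of the live path from the seeds to a node. The first stage is a theorem of Kempe et al. (2003), proved by comparing the conditional laws of two random processes round by round.

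The theorem can also be read off from the known expansion of the influence over simple paths. Goyal et al. (2011) derive this expansion from the live-edge graph. Venkatramanan & Kumar (2010) derive it directly, and theirs is the work closest to ours. Their Lemma 3.1 expresses the probability that a node is activated in round $k$ through the probabilities for round $k-1$ in the graph without that node. They unroll this recursion into paths of each length and then sum over the lengths. The idea of taking the target node out is theirs, and our identity (3) is their recursion summed over $k$. For acyclic graphs, a corresponding identity appears in Chen et al. (2010).

However, submodularity requires neither the round in which a node is activated nor the path by which it is reached. The summed identity has a direct proof, by a single comparison with the node's threshold. After that, only the signs of the coefficients matter. Table 1 compares the routes.

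*Table 1. What each route to submodularity has to establish.*

| Route | Probabilistic step | Remaining step |
|---|---|---|
| Live edges (Yan; Sun et al.) | Equality in law of two processes, round by round | Uniqueness of live paths, and the effect of removals on them |
| Path expansion (via Venkatramanan & Kumar) | Probability of activation in each round | Expansion into simple paths of each length, and the effect of removals on them |
| This work | One comparison with one threshold | Setting variables to zero |

The theorem is not new, and our contribution is the shorter argument.

- We prove submodularity under the LT model for every finite directed graph, cycles included, and every seed set. The proof cites no earlier result.
- For completeness, we include the standard derivation of the greedy guarantee, with an additive error term when influences are only estimated.

## 2. Problem Formulation

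Let $G=(V,E)$ be a finite directed graph and let $S\subseteq V$ be the seed set. Loops never affect the process, so we assume there are none. A weighting $w=(w_e)_{e\in E}$ is *admissible* if

$$w_{uv}\ge 0\quad\text{and}\quad \sum_u w_{uv}\le 1\qquad\text{for all } v,$$

where $w_{uv}=0$ for $(u,v)\notin E$.

In the LT model, each node $v$ independently draws a threshold $\theta_v$ uniformly from $[0,1]$. Initially only the seeds are active. In each round, every inactive node $v$ with $\sum_{u\text{ active}}w_{uv}\ge\theta_v$ becomes active and remains so. We write $p_v^G(w)$ for the probability that $v$ is eventually active. The influence of $S$ is $\sigma(w)=\sum_{v}p_v^G(w)$.

For $D\subseteq E$, let $w^D$ be $w$ with the weights in $D$ set to zero and all others unchanged. It is again admissible, and it describes the network with $D$ removed. For a fixed admissible $w$ and a budget $1\le l\le|E|$, the discrete robustness evaluation problem (**DER-LT** for short) is

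$$\max_{D\subseteq E,\ |D|\le l} f(D),\qquad f(D)=\sigma(w)-\sigma(w^D). \tag{1}$$

We denote its optimal value by $\mathrm{OPT}$.

## 3. Discrete Formulation: Greedy Algorithm

In this section, we prove that $f$ is submodular and deduce the guarantee for the following algorithm.

> **Algorithm 1** Greedy Algorithm for DER-LT (Yan, 2020)
>
> 1. Set $D_0\leftarrow\emptyset$.
> 2. For $i=0,\dots,l-1$, choose $e\in E\setminus D_i$ minimizing $\sigma(w^{D_i\cup\{e\}})$, and set $D_{i+1}\leftarrow D_i\cup\{e\}$.
> 3. Return $D_l$.

**Theorem 1.** *Under the LT model with admissible weights, $f$ is monotone and submodular. That is, for every edge $e$ and all $D\subseteq D'\subseteq E$,*

$$f(D\cup\{e\})-f(D)\ \ge\ f(D'\cup\{e\})-f(D')\ \ge\ 0.$$

*Proof of Theorem 1.* We first prove a lemma.

**Lemma 1.** *For every $G$, $S$ and $v$, the function $p_v^G$ is given on all admissible weightings by one polynomial in the weights with nonnegative coefficients.*

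We use induction on $|V|$. If $v\in S$, then $p_v^G=1$. Otherwise, run the process also on $G-v$, with the same seeds, weights and thresholds, and let $B$ be its final active set. The two runs agree as long as $v$ is inactive. Hence

$$v\text{ is eventually active in }G\iff \theta_v\le\sum_{u\in B}w_{uv}. \tag{2}$$

Indeed, if $v$ is activated, then a subset of $B$ activates it. If it is not, then the run on $G$ ends at $B$, and $B$ fails to activate it.

The sum in (2) lies in $[0,1]$ and is independent of the uniform variable $\theta_v$. Therefore

$$p_v^G=\mathbb{E}\sum_{u\in B}w_{uv}=\sum_{u\ne v}w_{uv}\,p_u^{G-v}. \tag{3}$$

By induction, the right side is a polynomial with nonnegative coefficients (it is the empty sum when $|V|=1$). This proves the lemma.

Now write $\sigma=\sum_v p_v^G$ as a sum of monomials $M$ with nonnegative coefficients. Removing edges erases the monomials that contain one of their weights and leaves the others unchanged. Thus

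$$f(D\cup\{e\})-f(D)=\sigma(w^D)-\sigma(w^{D\cup\{e\}})=\sum_{\substack{M\text{ contains }w_e\text{ and}\\ \text{no }w_d\text{ with }d\in D}}M(w). \tag{4}$$

Every term is nonnegative, and enlarging $D$ can only drop terms. □

The approximation ratio now follows by the argument of Nemhauser et al. (1978).

**Corollary 1.** *Under the LT model with admissible weights, Algorithm 1 with exact influence values satisfies $f(D_l)\ge(1-1/\mathrm{e})\,\mathrm{OPT}$. If each step only comes within $\eta\ge0$ of the minimum, then $f(D_l)\ge(1-1/\mathrm{e})\,\mathrm{OPT}-l\eta$.*

*Proof of Corollary 1.* Let $D^*$ be optimal and put $g_i=\mathrm{OPT}-f(D_i)$. By Theorem 1,

$$g_i\le f(D_i\cup D^*)-f(D_i)\le\sum_{e\in D^*\setminus D_i}\big(f(D_i\cup\{e\})-f(D_i)\big)\le l\,(g_i-g_{i+1}+\eta).$$

So $g_{i+1}\le(1-1/l)\,g_i+\eta$. Since $g_0=\mathrm{OPT}$, we get

$$g_l\le(1-1/l)^l\,\mathrm{OPT}+l\eta\le \mathrm{OPT}/\mathrm{e}+l\eta.$$

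The exact case is $\eta=0$. □

The second statement covers the use of simulation. Algorithm 1 evaluates $\sigma$ at most $l|E|$ times, and each simulation returns a number in $[0,|V|]$. Fix $\eta>0$ and $0<\delta<1$, and average at least $2|V|^2\eta^{-2}\ln(2l|E|/\delta)$ fresh simulations per evaluation. By Hoeffding's inequality and a union bound, all estimates are within $\eta/2$ of their true values with probability at least $1-\delta$. Every step is then within $\eta$ of the minimum.

The proof also shows what goes wrong under the Independent Cascade model. There, a node with edges of probabilities $x$ and $y$ from two seeds is activated with probability $x+y-xy$, which has a negative coefficient. Taking $x=y=1$ gives Yan's counterexample to submodularity.

## 4. Future Work

Uniformity of the thresholds is used only in (3), where it makes the conditional activation probability linear in the active neighbors. For other threshold distributions, joint activation probabilities appear, and our induction no longer closes. It would be useful to know when a similarly short argument exists. We have not addressed the hardness results or the continuous formulation in Yan (2020).

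## 5. Conclusion

In this work, we reprove that the influence lost by removing edges is monotone and submodular under the LT model, and recover the $1-1/\mathrm{e}$ ratio of the greedy algorithm with exact influence values. The argument consists of identity (3), which keeps all coefficients nonnegative, and identity (4), which turns nonnegative coefficients into diminishing returns.
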